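\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}{Proposition}

\title{A Direct Proof of Local Minimality for Variational Obstacle Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Goodman's theorem that the critical points of the obstacle avoidance action on a Riemannian manifold are exactly its $Q$-local minimizers, and that their short arcs minimize uniquely. We compare a critical point directly with an arbitrary competitor, using Taylor's formula in one chart and the Cauchy--Schwarz inequality. No second variation, biconjugate points or existence theorem are used, and the manifold need not be complete.
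\end{abstract}

\section{Introduction}

Riemannian cubic polynomials \cite{NHP} are the critical points of the total squared covariant acceleration among curves with prescribed positions and velocities at both ends. Their Jacobi fields, conjugate points and exponential map were developed by Camarinha, Silva Leite and Crouch (see \cite{CSC} and the survey \cite{survey}). To steer such curves away from obstacles, Bloch, Camarinha and Colombo \cite{BCC} added a potential $V\ge 0$ to the integrand. The critical points of the resulting action are called modified cubic polynomials.

Goodman's study of this problem culminates in the following theorem \cite[Proposition 6]{Goodman}: a curve is a modified cubic polynomial if and only if it is a $Q$-local minimizer, meaning that around each time it has an arc which minimizes the action among \emph{all} curves with the same boundary data. Moreover, these arcs can be chosen to be the only minimizers. The argument there computes the second variation, proves that its index is finite by the Rellich--Kondrachov theorem, deduces that biconjugate points are isolated, inverts the bi-exponential map, and finally invokes the existence of global minimizers (see \cite{existence}). The inversion gives uniqueness only among solutions with nearby initial data, so that route also needs an argument that the global minimizer is one of them (see Section \ref{sec: remarks}). Related results of a local nature are the sufficient conditions in \cite{reduction} and the uniqueness theorem for higher-order boundary value problems in \cite{CFM}.

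The closest earlier argument we know is due to Hardering and Wirth \cite[Propositions 8 and 9]{HW}. For $V\equiv0$, on complete manifolds whose curvature and its derivatives are bounded, they prove that interpolating splines on fine grids are unique. They first bound the speed of curves of small action. They then prove that the action is strictly convex on a suitable set of curves, by computing and estimating its second variation at every curve of that set. This involves four derivatives of the exponential map, bounds derived from Jacobi fields, and a bound on the coordinate accelerations. We use the same speed bound, but we do not need the convexity step. The principle that the highest derivative dominates on short intervals, common to their proof and ours, is classical; see \cite[Proposition 5.6]{Cannas} for first-order Lagrangians.

The contribution of this paper is a proof of Goodman's theorem in the following steps. (i) Lemma \ref{lemma: speed} bounds the speed of any curve that costs no more than a short arc of a critical point $q$, which keeps that curve in one chart. (ii) In Proposition \ref{prop: compare} we expand the integrand about the acceleration of $q$. The integrand is quadratic in the acceleration, so this expansion is exact, and its coefficients depend only on time, position and velocity. They are therefore controlled by compactness, and none of their derivatives has to be computed. The result is a curved version of Holladay's identity for Euclidean cubic splines \cite{Holladay}, from which minimality and uniqueness follow together. (iii) Theorem \ref{thm: main} states the classification, with one length of interval that works along the whole curve. We also recall the proof of the Euler--Lagrange equation, so that the argument relies on none of the papers above.

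\section{Riemannian Manifolds}\label{sec: background}

Throughout, $(Q,\langle\cdot,\cdot\rangle)$ is a connected $n$-dimensional Riemannian manifold without boundary, not necessarily complete. We write $\|\cdot\|$ for the Riemannian norm, $d$ for the distance, $D_t$ for the Levi-Civita covariant derivative along a curve, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ for the curvature.

In a chart we identify points and tangent vectors with their coordinates, and $|\cdot|$ denotes the Euclidean norm. If $G(x)$ is the matrix of the metric and $\Gamma_x$ is the bilinear map given by the Christoffel symbols, then
\begin{equation}\label{eq: chart}
\|v\|_x^2=G(x)v\cdot v,\qquad D_t\dot\gamma=\ddot\gamma+\Gamma_\gamma(\dot\gamma,\dot\gamma).
\end{equation}

For $a<b$ and $\xi,\eta\in TQ$, let $\Omega^{a,b}_{\xi,\eta}$ be the set of $C^1$, piecewise smooth curves $\gamma:[a,b]\to Q$ with $(\gamma(a),\dot\gamma(a))=\xi$ and $(\gamma(b),\dot\gamma(b))=\eta$. In a parallel orthonormal frame along such a curve, $D_t$ is ordinary differentiation of the components. Hence
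\begin{equation}\label{eq: speed}
\|\dot\gamma(t)\|\le\|\dot\gamma(a)\|+\int_a^b\|D_t\dot\gamma\|\,dt\qquad\text{for all }t\in[a,b].
\end{equation}

A \textit{variation} of $\gamma$ is a family $\alpha(s,\cdot)\in\Omega^{a,b}_{\xi,\eta}$, $|s|<\epsilon$, with $\alpha(0,\cdot)=\gamma$, which is smooth in $(s,t)$ on each piece of some partition $a=t_0<\dots<t_l=b$. Its field $X=\partial_s\alpha(0,\cdot)$ is $C^1$ and piecewise smooth, and $X$ and $D_tX$ vanish at $a$ and $b$. Conversely, every such field comes from the variation $\exp_{\gamma(t)}(sX(t))$, which is defined for small $s$ because $[a,b]$ is compact.

\section{Necessary and Sufficient Conditions for $Q$-local Minimality}

Fix a smooth function $V:Q\to[0,\infty)$, and define the action of a curve $\gamma:[a,b]\to Q$ by
\begin{equation*}
J(\gamma)=\int_a^b\Big(\frac12\|D_t\dot\gamma\|^2+V(\gamma)\Big)dt.
\end{equation*}
Fix also $T>0$ and $\xi,\eta\in TQ$, and put $\Omega=\Omega^{0,T}_{\xi,\eta}$.

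\medskip
\textbf{Variational obstacle avoidance problem:} Minimize $J$ over $\Omega$.
\medskip

A curve is a \textit{critical point} of $J$ if $\frac{d}{ds}\big|_{s=0}J(\alpha(s,\cdot))=0$ for each of its variations $\alpha$. The following description of the critical points, and its proof, are standard.

\begin{proposition}\label{prop: EL}\cite{BCC}
A curve $q\in\Omega^{a,b}_{\xi,\eta}$ is critical exactly when it is a smooth solution on $[a,b]$ of
\begin{equation}\label{eq: EL}
D_t^3\dot q+R(D_t\dot q,\dot q)\dot q+\grad V(q)=0.
\end{equation}
\end{proposition}

\noindent\textit{Proof:} Let $E$ denote the left side of \eqref{eq: EL}, and let $\Delta_i$ denote the jump at $t_i$. For a variation with field $X$ we have $D_sD_t\partial_t\alpha|_{s=0}=D_t^2X+R(X,\dot q)\dot q$. The symmetries of $R$ and two integrations by parts give
\[
\frac{d}{ds}\Big|_{s=0}J(\alpha(s,\cdot))=\int_a^b\langle X,E\rangle\,dt+\sum_{i=1}^{l-1}\Big(\langle X(t_i),\Delta_iD_t^2\dot q\rangle-\langle D_tX(t_i),\Delta_iD_t\dot q\rangle\Big).
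\]
This vanishes if $q$ is a smooth solution. Conversely, let $q$ be critical. Taking $X=\phi E$, with $\phi\ge0$ a bump function supported inside one piece, shows that $E=0$ on each piece. The values $X(t_i)$ and $D_tX(t_i)$ can be prescribed freely, so the jumps vanish too. Thus $q$ is $C^3$. In coordinates, \eqref{eq: EL} expresses the fourth derivative of $q$ as a smooth function of the lower ones, so $q$ is smooth. $\hfill\square$

\medskip
The smooth solutions of \eqref{eq: EL} are the \textit{modified cubic polynomials}. For $q\in\Omega$ and $0\le a<b\le T$, we write $\Omega_q^{a,b}$ for the set of $C^1$, piecewise smooth curves on $[a,b]$ which have the same positions and velocities as $q$ at $a$ and $b$.

\begin{definition}\label{def: Qlocal}\cite{Goodman}
A curve $q\in\Omega$ is a $Q$-local minimizer of $J$ if every $\tau\in[0,T]$ has a neighborhood $[a,b]$, relative to $[0,T]$, such that $q|_{[a,b]}$ minimizes $J$ on $\Omega_q^{a,b}$.
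\end{definition}

In \cite{Goodman} the interval is described as containing $\tau$. This has to be understood as above for the classification to hold. Indeed, for $Q=\R$ and $V\equiv0$, the curve $\max(t-1,0)^2$ minimizes on $[0,1]$ and on $[1,2]$, but it is not smooth on $[0,2]$.

\subsection{Comparison on short intervals}

In this subsection $q\in\Omega$ is a modified cubic polynomial. Choose $M>0$ such that
\[
\|\dot q\|\le M\quad\text{and}\quad\|D_t\dot q\|^2+2V(q)\le M^2\qquad\text{on }[0,T].
\]
We call $\gamma$ a \textit{competitor on $[a,b]$} if $\gamma\in\Omega_q^{a,b}$ and $J(\gamma)\le J(q|_{[a,b]})$, and we write $h=b-a$. Thus $q|_{[a,b]}$ is the unique minimizer on $\Omega_q^{a,b}$ precisely when it is the only competitor.

\begin{lemma}\label{lemma: speed}
If $h\le1$, every competitor $\gamma$ on $[a,b]$ satisfies $\|\dot\gamma\|\le2M$.
\end{lemma}

\noindent\textit{Proof:} Since $V\ge0$, we have $\int_a^b\|D_t\dot\gamma\|^2dt\le2J(\gamma)\le2J(q|_{[a,b]})\le M^2h$. By \eqref{eq: speed} and the Cauchy--Schwarz inequality, $\|\dot\gamma\|\le M+Mh\le 2M$. $\hfill\square$

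\begin{proposition}\label{prop: compare}
Every $\tau\in[0,T]$ has a neighborhood $I$ in $[0,T]$ such that, on each interval $[a,b]\subset I$, the only competitor is $q|_{[a,b]}$.
\end{proposition}

\noindent\textit{Proof:} Take a chart around $q(\tau)$ and a closed coordinate ball $B$ inside it, centered at $q(\tau)$. Choose $c>0$ with $\|v\|_x\ge c|v|$ for all $x\in B$ and $v\in\R^n$. The set
\[
K=\{(x,v):x\in B,\ |v|\le2M/c\}\subset\R^{2n}
\]
is compact and convex. Let $I$ be a closed interval which is a neighborhood of $\tau$ in $[0,T]$, of length $|I|\le1$ so small that $B$ contains every point within distance $3M|I|$ of $q(\tau)$. Then $(q,\dot q)\in K$ on $I$. If $\gamma$ is a competitor on $[a,b]\subset I$, Lemma \ref{lemma: speed} gives
\[
d(\gamma(t),q(\tau))\le d(\gamma(t),\gamma(a))+d(q(a),q(\tau))\le3M|I|,
\]
and so $(\gamma,\dot\gamma)\in K$ on $[a,b]$ as well.

For $t\in I$ and $z=(x,v)$, define the smooth maps
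\[
f(t,z)=\frac12\big\|\ddot q(t)+\Gamma_x(v,v)\big\|_x^2+V(x),\qquad p(t,z)=G(x)\big(\ddot q(t)+\Gamma_x(v,v)\big).
\]
Let $C>0$ bound the operator norms of $\partial_z^2f$ and $\partial_zp$ on $I\times K$. Shrinking $I$ preserves this bound, so we may assume that $|I|<c^2/(8C)$.

Now let $\gamma$ be a competitor on $[a,b]\subset I$, and put $u=\gamma-q$, $z_0=(q,\dot q)$ and $y=(u,\dot u)$. Since $y(a)=y(b)=0$, the curves $q+su$, for small $|s|$, form a variation of $q|_{[a,b]}$. For these $s$ and for $s=1$, using \eqref{eq: chart} and expanding the square gives
\[
J(q+su)=\int_a^b\Big(f(t,z_0+sy)+s\,p(t,z_0+sy)\cdot\ddot u+\frac{s^2}{2}\|\ddot u\|_{q+su}^2\Big)dt.
\]
The derivative at $s=0$ is $\int_a^b\big(\partial_zf(t,z_0)y+p(t,z_0)\cdot\ddot u\big)dt$, and it vanishes by Proposition \ref{prop: EL}. Subtracting it from the difference of the values at $s=1$ and $s=0$, we obtain
\begin{equation}\label{eq: identity}
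\begin{split}
J(\gamma)-J(q|_{[a,b]})=\frac12\int_a^b\|\ddot u\|_\gamma^2\,dt&+\int_a^b\big(f(t,z_0+y)-f(t,z_0)-\partial_zf(t,z_0)y\big)dt\\
&+\int_a^b\big(p(t,z_0+y)-p(t,z_0)\big)\cdot\ddot u\,dt.
\end{split}
\end{equation}

Set $m=\int_a^b|\ddot u|\,dt$. Integrating from $a$ gives $|\dot u|\le m$ and $|u|\le hm\le m$, so $|y|\le2m$. By the Cauchy--Schwarz inequality, the first term on the right of \eqref{eq: identity} is at least $c^2m^2/(2h)$. The segment from $z_0$ to $z_0+y$ lies in $K$, so Taylor's formula bounds the other two integrands in absolute value by $\frac C2|y|^2\le2Cm^2$ and $C|y||\ddot u|\le2Cm|\ddot u|$, respectively. Each of these two integrals is therefore at least $-2Cm^2$, and
\[
0\ \ge\ J(\gamma)-J(q|_{[a,b]})\ \ge\ \Big(\frac{c^2}{2h}-4C\Big)m^2.
\]
The factor in parentheses is positive, since $h\le|I|<c^2/(8C)$. Hence $m=0$, so $u=0$ and $\gamma=q|_{[a,b]}$. $\hfill\square$

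\subsection{Classification of the $Q$-local minimizers of $J$}\label{sec: remarks}

We can now prove the main theorem. It contains \cite[Proposition 6]{Goodman}, including the uniqueness assertion.

\begin{theorem}\label{thm: main}
Let $Q$ be a connected Riemannian manifold and let $V:Q\to[0,\infty)$ be smooth. For $q\in\Omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $q$ is a modified cubic polynomial.
\item[(ii)] There is $\delta>0$ such that, for every $[a,b]\subset[0,T]$ with $0<b-a<\delta$, the arc $q|_{[a,b]}$ is the unique minimizer of $J$ on $\Omega_q^{a,b}$.
\item[(iii)] $q$ is a $Q$-local minimizer of $J$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof:} Assume (i). The relative interiors of the neighborhoods in Proposition \ref{prop: compare} cover $[0,T]$, and (ii) holds with $\delta$ a Lebesgue number of this cover. Clearly (ii) implies (iii). If (iii) holds, every $\tau$ has a neighborhood $[a,b]$ on which $q$ is a minimizer, and hence a critical point. By Proposition \ref{prop: EL}, $q$ is smooth and satisfies \eqref{eq: EL} near every $\tau$, which is (i). $\hfill\square$

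\medskip
The uniqueness in (ii) is uniqueness among minimizers. It cannot be strengthened to uniqueness among all solutions of \eqref{eq: EL} in $\Omega_q^{a,b}$, which is how the intermediate step \cite[Proposition 5]{Goodman} is worded. To see this, take $Q=\R/\mathbb Z$, $V\equiv0$ and $q\equiv0$. On any interval $[a,b]$, however short, the curves
\[
\gamma_k(t)=k(3\sigma^2-2\sigma^3)\bmod 1,\qquad\sigma=\frac{t-a}{b-a},\quad k\in\mathbb Z,
\]
are distinct solutions of \eqref{eq: EL} in $\Omega_q^{a,b}$. Our proof does not use that step.

The hypothesis $V\ge0$ entered only in Lemma \ref{lemma: speed}. Any constant lower bound would do, since adding a constant to $V$ changes neither the critical points nor the minimizers. The hypothesis cannot simply be omitted. For $Q=\R$ and $V(x)=-x^4$, the curve $q\equiv0$ solves \eqref{eq: EL}, yet $J(\lambda u)\to-\infty$ as $\lambda\to\infty$ for every non-zero $u\in\Omega_q^{a,b}$.

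\section{Conclusion}

We have shown that all sufficiently short arcs of a modified cubic polynomial are unique global minimizers for their boundary data, and that this property characterizes modified cubic polynomials. In Euclidean space with $V\equiv0$, the last two integrals in \eqref{eq: identity} vanish, leaving the classical proof that cubics minimize. In general, the metric and the potential contribute an error of order $m^2$, while the leading term is at least a constant times $m^2/h$. Once the speed bound has placed the competitor in a chart, this comparison is all that the classification requires.

\begin{thebibliography}{99}

\bibitem{BCC} A. Bloch, M. Camarinha and L. Colombo, Variational obstacle avoidance problem on Riemannian manifolds, \emph{Proc. 56th IEEE Conference on Decision and Control}, 2017. arXiv:1703.04703.

\bibitem{CSC} M. Camarinha, F. Silva Leite and P. Crouch, On the geometry of Riemannian cubic polynomials, \emph{Differential Geom. Appl.} \textbf{15} (2001), 107--135.

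\bibitem{survey} M. Camarinha, F. Silva Leite and P. Crouch, High-order splines on Riemannian manifolds, \emph{Trudy Mat. Inst. Steklova} \textbf{321} (2023), 172--193.

\bibitem{Cannas} A. Cannas da Silva, Symplectic geometry, 2005. arXiv:math/0505366.

\bibitem{CFM} L. Colombo, S. Ferraro and D. Mart\'in de Diego, Geometric integrators for higher-order variational systems and their application to optimal control, 2014. arXiv:1410.5766.

\bibitem{Goodman} J. R. Goodman, Local minimizers for variational obstacle avoidance on Riemannian manifolds, 2022. arXiv:2201.04395.

\bibitem{existence} J. R. Goodman and L. J. Colombo, Variational obstacle avoidance with applications to interpolation problems in hybrid systems, 2021. arXiv:2108.13238.

\bibitem{reduction} J. R. Goodman and L. J. Colombo, Reduction of sufficient conditions in variational obstacle avoidance problems, 2023. arXiv:2310.18057.

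\bibitem{HW} H. Hardering and B. Wirth, Quartic $L^p$-convergence of cubic Riemannian splines, 2020. arXiv:2012.08289.

\bibitem{Holladay} J. C. Holladay, A smoothest curve approximation, \emph{Math. Tables Aids Comput.} \textbf{11} (1957), 233--243.

\bibitem{NHP} L. Noakes, G. Heinzinger and B. Paden, Cubic splines on curved spaces, \emph{IMA J. Math. Control Inform.} \textbf{6} (1989), 465--473.

\end{thebibliography}

\end{document}
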